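# A Sharp Logarithmic Bound on the Worst-Case Wasserstein Contraction Rate of Ideal Geodesic Slice Sampling near the Uniform Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the uniform target on the $d$-sphere, geodesic slice sampling is known to be Wasserstein contractive with a dimension-independent rate bound, and this property was expected to persist for nearly uniform targets. We show that for the ideal sampler it does not. Fix $\varepsilon\in(0,1]$ and consider all log-densities whose Lipschitz constant and Hessian are bounded by $\varepsilon$. The supremum of the Dobrushin coefficient over this class is $(\varepsilon/2+o(1))\log d$ as $d\to\infty$, and quadratic log-densities attain this growth. Without the Hessian bound, the coefficient can be infinite in every dimension $d\ge2$. For small fixed $\varepsilon$, the number of iterations needed to restore contraction over the class is of order $\log\log d$. In contrast, the shrinkage sampler is contractive with a dimension-independent rate bound whenever the Lipschitz constant of the log-density is sufficiently small.

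## 1 Introduction

This work asks how far the Wasserstein contraction of the geodesic random walk on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, extends to non-uniform targets. The walk moves to a uniform point on a uniformly random great circle through its current state. Schär and Stier [13] bounded its contraction rate, or Dobrushin coefficient, by a number $\rho_d\le7/8$. The walk is the constant-density case of two Markov chain Monte Carlo methods from [2], the *ideal* and the *shrinkage* variant of geodesic slice sampling on the sphere (GSSS).

Our contribution is to determine which small perturbations of the constant density preserve the contraction. The answer differs between the variants. For fixed $\varepsilon\in(0,1]$, the table gives the supremum of the Dobrushin coefficient over all log-densities of size at most $\varepsilon$.

| Size measured by | Shrinkage GSSS | Ideal GSSS |
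|---|---|---|
| oscillation | $\infty$ | $\infty$ |
| Lipschitz constant | at most $\rho_d+28\varepsilon$ | $\infty$ |
| Lipschitz constant and Hessian | at most $\rho_d+28\varepsilon$ | $(\varepsilon/2+o(1))\log d$ |

The lower bound in the last entry comes from polynomials of degree two, so bounds on higher derivatives cannot remove the logarithm.

We now describe the two samplers formally. Let $V\colon\mathbb S^d\to\mathbb R$ be continuous, and let $\nu_V$ be the distribution whose density relative to the surface measure is proportional to $e^V$. Write $\lambda$ for the uniform distribution on $\mathbb T:=\mathbb R/2\pi\mathbb Z$. A transition from $x$ consists of three steps.

1. Draw $z$ uniformly from the unit vectors orthogonal to $x$, and put $g_{x,z}(\omega):=\cos(\omega)x+\sin(\omega)z$. We call $\phi:=V\circ g_{x,z}$ the *profile*.
2. Draw $T\sim\mathrm{Exp}(1)$. The *slice* is $\{\omega\in\mathbb T\mid\phi(\omega)>\phi(0)-T\}$. This is equivalent to drawing a uniform threshold below $e^{V(x)}$.
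3. Choose an angle $\Omega$ in the slice and move to $g_{x,z}(\Omega)$.

The ideal variant draws $\Omega$ uniformly from the slice. The shrinkage variant returns the first of the following candidates that lies in the slice. The candidate $\Theta_1$ is uniform on $(0,2\pi)$, and $B_1:=(\Theta_1-2\pi,\Theta_1)$. Given the bracket $B_k$, the candidate $\Theta_{k+1}$ is uniform on $B_k$, and $B_{k+1}$ is the component of $B_k\setminus\{\Theta_{k+1}\}$ containing $0$.

We denote the ideal kernel by $H_V$ and the shrinkage kernel by $S_V$. Both leave $\nu_V$ invariant [2]. For constant $V$, both equal the kernel $P$ of the geodesic random walk.

Let $\operatorname{Lip}(V)$ be the Lipschitz constant of $V$ for the Euclidean distance. For $V\in C^2(\mathbb S^d)$, set
$$\|V\|_*:=\max\Big\{\operatorname{Lip}(V),\ \sup_{x,z}\big|(V\circ g_{x,z})''(0)\big|\Big\}.$$
The second entry is the supremum of the operator norm of the Riemannian Hessian. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

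Section 2 explains the origin of the question and reviews related work. Section 3 collects the facts on Wasserstein contraction that we use. The results are stated and proved in Section 4 and discussed in Section 5.

## 2 Motivation

Nobody needs a Markov chain to sample from the uniform distribution on the sphere, so the value of a contraction result for $P$ lies largely in what it implies for other chains. Schär and Stier [13, Section 2] proposed two such implications. One concerns Gibbsian polar slice sampling for rotationally invariant targets and has since been carried out by Rudolf and Schär [11]. The other concerns GSSS for *flat* densities, whose range is small relative to their infimum. They argued heuristically that a flat density changes the kernel only slightly, so that the contraction rate should be roughly preserved. From this they inferred dimension-independent convergence, with a view to the high-temperature chains of parallel tempering.

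The first step of this argument is correct. If $T$ exceeds $\operatorname{osc}(V):=\sup V-\inf V$, the slice is the whole circle. Hence
$$K_V(x,\cdot)\ge e^{-\operatorname{osc}(V)}P(x,\cdot),\qquad K\in\{H,S\},\tag{2.1}$$
and both kernels are close to $P$ in total variation, uniformly in $x$ and $d$. However, a Dobrushin coefficient is a supremum of difference quotients in $x$, which (2.1) does not control.

The ideal variant becomes unstable in the following way. Suppose that the profile has two peaks of equal height, one of them at the current state. Raise one peak by $\delta$ and lower the other by $\delta$. At depth $t\gg\delta$ below the top, this changes the share of each peak in the slice by an amount of order $\delta/t$. Averaging over $t$ produces a logarithm. For a smooth target, the slope of the profile at the current state cuts the logarithm off. A random direction in high dimension is almost orthogonal to the gradient, and so the cutoff occurs only at depths of order $1/d$.

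To our knowledge, Wasserstein contraction of GSSS in the Euclidean distance has been neither proved nor disproved for a non-uniform target before. The available results for general targets are total variation bounds whose rates depend on the dimension [2, 4]. Mangoubi and Smith [6] prove contraction for a geodesic walk with fixed step size and uniform target. The Wasserstein bounds for slice sampling in [8, 12] and the spherical examples in [5] concern samplers that draw from the entire slice, not from its intersection with a geodesic.

Our upper bounds start from the rotation coupling of [13]. The shrinkage procedure goes back to Neal [9] and, on a circle, to Murray, Adams and MacKay [7]. Passing to a concave function of the distance to obtain contraction, as we do in Theorem 4.4(i), is a well-known device; see for example [1, 3].

## 3 Background on Wasserstein Contraction

Let $\mathcal W_1$ be the Wasserstein distance of order one on $\mathbb S^d$ for the Euclidean distance. For $\gamma\in(0,1]$, put
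$$[f]_\gamma:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|^\gamma},\qquad \mathsf{Dob}_\gamma(K):=\sup_{[f]_\gamma\le1}[Kf]_\gamma .$$
By Kantorovich–Rubinstein duality [14], $\mathsf{Dob}_\gamma(K)$ is the contraction coefficient of the kernel $K$ for the Wasserstein distance with cost $\|x-y\|^\gamma$. In particular,
$$\mathsf{Dob}(K):=\mathsf{Dob}_1(K)=\sup_{x\neq y}\frac{\mathcal W_1(K(x,\cdot),K(y,\cdot))}{\|x-y\|}$$
is the Dobrushin coefficient studied in [13]. We call $K$ *Wasserstein contractive* if $\mathsf{Dob}(K)<1$. This is a positive lower bound on the coarse Ricci curvature of Ollivier [10], whose paper develops its consequences.

We use the following facts from [13, Section 4]. Let $R_\alpha$ be the rotation by $\alpha$ in the first two coordinates, and let $y_\alpha:=R_\alpha e_1$. Then, for $y\in\mathbb S^d$,
$$\|R_\alpha y-y\|=\|y_\alpha-e_1\|\sqrt{y_1^2+y_2^2},\qquad \int\sqrt{y_1^2+y_2^2}\;P(e_1,\mathrm dy)\le\rho_d,\tag{3.1}$$
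where
$$\rho_d:=\int\sqrt{\cos^2\omega+\tfrac1d\sin^2\omega}\;\lambda(\mathrm d\omega).$$
Moreover, $\rho_d\le7/8$, and $\rho_d\to2/\pi$ as $d\to\infty$.

Throughout, $\xi$ denotes the second coordinate of a uniform unit vector orthogonal to $e_1$. It satisfies
$$\mathbb E\xi^2=\frac1d,\qquad \mathbb P(|\xi|<u)\le\sqrt d\,u\quad(u>0),\qquad \mathbb E\log(1-\xi^2)\ge-\log4.\tag{3.2}$$
For $d=2$, the second bound follows from $\lambda(|\sin|<u)\le u$. For $d\geq 3$, it holds because the density of $\xi$ is at most $\sqrt{d/(2\pi)}$. For the third bound, the representation of $\xi$ by a normalized Gaussian vector shows that $d=2$ is the worst case, and there $\int\log\sin^2\mathrm d\lambda=-\log4$.

## 4 Main Results

Our first theorem concerns a single step of the ideal sampler.

**Theorem 4.1.** *Let $d\ge2$, $\varepsilon\in(0,1]$ and $\Lambda:=\log(ed)$.*

*(i) For $\kappa>0$ and $\beta\in(0,1]$, the Fisher–Bingham log-density $V(x)=\kappa x_2+\beta(x_1^2+x_2^2)$ satisfies*
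$$\mathsf{Dob}(H_V)\ge\frac\kappa2\log\frac{\beta^2d}{60\kappa^2}-\frac1{\sqrt d}.$$

*(ii) We have*
$$\frac\varepsilon2\log d-\varepsilon(\log\Lambda+C)-\frac1{\sqrt d}\ \le\ \sup_{\|V\|_*\le\varepsilon}\mathsf{Dob}(H_V)\ \le\ \frac\varepsilon2\log d+\varepsilon(2\log\Lambda+C)+\rho_d .$$

*(iii) The function $V(x)=\frac\varepsilon2\big(x_2-\|(x_3,\dots,x_{d+1})\|\big)$ satisfies $\operatorname{Lip}(V)\le\varepsilon$ and $\mathsf{Dob}(H_V)=\infty$.*

Since $\rho_d\to2/\pi$, part (ii) identifies the order of the largest perturbation that contraction always tolerates.

**Corollary 4.2.** *Fix $a>0$ and let $d$ be sufficiently large. If $a<2-4/\pi$, then $H_V$ is Wasserstein contractive whenever $\|V\|_*\le a/\log d$. If $a>2$, then it is not contractive for some such $V$.*

The shrinkage sampler is governed by the Lipschitz constant, and flatness is no substitute for it.

**Theorem 4.3.** *For all $d\ge2$, $L>0$ and $\eta\in(0,\infty]$,*
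$$L\ \le\ \sup\{\mathsf{Dob}(S_V)\mid\operatorname{Lip}(V)\le L,\ \operatorname{osc}(V)\le\eta\}\ \le\ \rho_d+28L .$$
*The lower bound also holds with $H_V$ in place of $S_V$.*

One may try to repair the contraction of the ideal sampler by changing the metric or by iterating the kernel. The next theorem describes what each approach achieves.

**Theorem 4.4.** *Let $d\ge2$, $\varepsilon\in(0,1)$, $n\ge1$ and $r:=\rho_d+13\sqrt\varepsilon$.*

*(i) If $\operatorname{Lip}(V)\le\varepsilon$, then*
$$\mathsf{Dob}_\gamma(H_V)\le\rho_d^\gamma+\frac{12\varepsilon}{1-\gamma}\quad\text{for }0<\gamma<1,\qquad \sup_x\mathcal W_1(H_V^n(x,\cdot),\nu_V)\le2r^n.$$

*(ii) If $\|V\|_*\le\varepsilon$, then $\mathsf{Dob}(H_V^n)\le r^n+Cn\,\varepsilon\, r^{n-1}\log d$.*

*(iii) The quartic $V(x)=\varepsilon\big((x_1^2+x_2^2)^2-(x_1^2+x_2^2)+x_1x_2\big)$ satisfies $\|V\|_*\le6\varepsilon$ and*
$$\mathsf{Dob}(H_V^n)\ge c\,\varepsilon\,3^{-n}\log d-Cn^2 .$$

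For $\varepsilon\le10^{-5}$ we have $r\le0.92$. Combining (ii) with (iii), the latter applied to $\varepsilon/6$, gives the following.

**Corollary 4.5.** *Fix $\varepsilon\in(0,10^{-5}]$. The least $n$ such that $H_V^n$ is Wasserstein contractive for all $V$ with $\|V\|_*\le\varepsilon$ is of order $\log\log d$ as $d\to\infty$.*

The rest of this section contains the proofs. We start with a reduction by symmetry. Our classes of targets are invariant under orthogonal maps, so for upper bounds it suffices to compare the states $e_1$ and $y_\alpha$ with $\alpha\in(0,\pi]$. Write
$$R:=R_\alpha,\qquad h:=\|y_\alpha-e_1\|,$$
and note that $\alpha\le\pi h/2$. For $K\in\{H,S\}$ we have $K_Vf(y_\alpha)=K_{V\circ R}(f\circ R)(e_1)$.

Suppose that $\operatorname{Lip}(V)\le L$, so that $\operatorname{osc}(V)\le2L$. By (2.1), (3.1) and Jensen's inequality,
$$\int\|Ry-y\|^\gamma K_{V\circ R}(e_1,\mathrm dy)\le(\rho_d^\gamma+2L)h^\gamma .$$
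Consequently,
$$|K_Vf(y_\alpha)-K_Vf(e_1)|\le(\rho_d^\gamma+2L)[f]_\gamma h^\gamma+|K_{V\circ R}f(e_1)-K_Vf(e_1)|.\tag{4.1}$$
In the last term the state is fixed and the target changes, with $\|V\circ R-V\|_\infty\le Lh$. We therefore need to know how the law of the angle depends on the profile.

For a continuous profile $\phi$, let $\mu_\phi$ be the law of the angle chosen by the ideal variant, and let $\ell_\phi(t):=\lambda(\phi>\phi(0)-t)$.

**Lemma 4.6.** *Let $\phi,\psi$ be continuous profiles with $\|\phi-\psi\|_\infty\le\delta$, where $\delta>0$. Let $f\colon\mathbb T\to[-1,1]$ be measurable, and write $m(I)$ for its mean over a set $I$. Put*
$$b:=\min\{\phi(0),\psi(0)\},\qquad I_t:=\{\phi>b-t\},\qquad J_t:=\{\psi>b-t\}.$$
*Then, for $\eta>0$ and $\ell:=\min\{\lambda(I_\eta),\lambda(J_\eta)\}$,*
$$|\mu_\phi(f)-\mu_\psi(f)|\le\delta\Big(\log\frac1\ell+4\Big)+\int_0^\eta|m(I_t)-m(J_t)|\,\mathrm dt.\tag{4.2}$$
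*In particular,*
$$|\mu_\phi(f)-\mu_\psi(f)|\le\delta\Big(\log\frac1{\ell_\phi(\delta)}+8\Big).\tag{4.3}$$

*Proof.* The key step is to write $m$ as a difference of monotone set functions. For sets of positive measure, define
$$\Gamma_\pm(I):=\log\lambda(I)-\tfrac12\big(1\mp m(I)\big)^2,\qquad\text{so that}\qquad m=\tfrac12(\Gamma_+-\Gamma_-).$$
Let $I\subset I'$ with $\lambda(I'\setminus I)>0$, and let $\bar f$ be the mean of $f$ over $I'\setminus I$. For $u\in[0,1]$, let $w(u)$ be the total mass of $(\mathbf 1_I+u\mathbf 1_{I'\setminus I})\lambda$, and let $m(u)$ be the mean of $f$ under this measure. Then $m'=(\bar f-m)w'/w$. Since $\bar f\ge-1$,
$$\frac{\mathrm d}{\mathrm du}\Big(\log w-\tfrac12(1-m)^2\Big)=\frac{w'}w\big(1+(1-m)(\bar f-m)\big)\ge\frac{w'}w\,m^2\ge0 .$$
Thus $\Gamma_+$ is nondecreasing under inclusion. Replacing $f$ by $-f$ gives the same for $\Gamma_-$.

Let $\Gamma\in\{\Gamma_+,\Gamma_-\}$. On $[\eta,\infty)$, the function $t\mapsto\Gamma(I_t)$ is nondecreasing and takes values in $[\log\ell-2,\,0]$. As $J_t\subset I_{t+\delta}$, we get
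$$\int_\eta^\infty e^{-t}\big(\Gamma(J_t)-\Gamma(I_t)\big)\mathrm dt\le\int_\eta^\infty\big(\Gamma(I_{t+\delta})-\Gamma(I_t)\big)\mathrm dt\le\delta\Big(\log\frac1\ell+2\Big).$$
The same holds with $I$ and $J$ interchanged. Hence
$$\Big|\int_\eta^\infty e^{-t}\big(m(I_t)-m(J_t)\big)\mathrm dt\Big|\le\delta\Big(\log\frac1\ell+2\Big).$$

If, say, $b=\psi(0)$, then $\mu_\psi(f)=\int_0^\infty e^{-t}m(J_t)\,\mathrm dt$. By the lack of memory of $T$, the integral $\int_0^\infty e^{-t}m(I_t)\,\mathrm dt$ is the expectation of $f(\Omega)$ for the profile $\phi$, conditioned on $T>\phi(0)-b$. This event has probability at least $1-\delta$, so the integral is within $2\delta$ of $\mu_\phi(f)$. This proves (4.2).

For (4.3), take $\eta=2\delta$. Both $I_\eta$ and $J_\eta$ contain $\{\phi>\phi(0)-\delta\}$, and the integral in (4.2) is at most $4\delta$. ∎

The next lemma shows that a bound on the Hessian stops the logarithm in (4.3) at about $\frac12\log d$, once we average over the great circle.

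**Lemma 4.7.** *Let $f\colon\mathbb S^d\to[-1,1]$ be measurable, and let $\Delta:=|H_{V\circ R}f(e_1)-H_Vf(e_1)|$.*

*(a) If $\operatorname{Lip}(V)\le\varepsilon$, then $\Delta\le\varepsilon h\,(\log(2/h)+9)$.*

*(b) If $\|V\|_*\le\varepsilon$, then $\Delta\le\varepsilon h\,(\frac12\log d+2\log\Lambda+C)$.*

*Proof.* For each direction $z$, we apply Lemma 4.6 to $f\circ g_{e_1,z}$ with
$$\phi=V\circ g_{e_1,z},\qquad \psi=V\circ R\circ g_{e_1,z},\qquad \delta=\varepsilon h.$$
In case (a) we have $\ell_\phi(\delta)\ge h/\pi$, so the claim follows from (4.3).

Consider case (b). On the side of $0$ where $\phi'(0)\omega\ge0$, we have $\phi(\omega)\ge\phi(0)-\varepsilon\omega^2/2$. The same argument applies to $\psi$, and therefore
$$\min\{\lambda(I_t),\lambda(J_t)\}\ge\tfrac15\sqrt{t/\varepsilon},\qquad0<t\le\varepsilon.\tag{4.4}$$
Choose $\tau:=1/(d\Lambda^4)$ and $\eta:=\varepsilon\tau$. The first term in (4.2) is then at most $\varepsilon h(\frac12\log d+2\log\Lambda+6)$. It remains to show that the average over $z$ of the second term is at most $C\varepsilon h$.

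The number $b=\min\{V(e_1),V(y_\alpha)\}$ does not depend on $z$. Put
$$\chi(u):=\sqrt{\min\{\tau,\max\{u,0\}\}},\qquad F(y):=\chi\Big(\frac{b-V(y)}{\varepsilon}\Big).$$
We have $|m(I)-m(J)|\le2\lambda(I\triangle J)/\max\{\lambda(I),\lambda(J)\}$. Moreover, $\omega$ belongs to $I_t\triangle J_t$ only if $t$ lies between $b-\phi(\omega)$ and $b-\psi(\omega)$. By (4.4) and Fubini's theorem, the average of the second term in (4.2) is thus at most
$$20\,\varepsilon\;\mathbb E|F(RY)-F(Y)|,\qquad Y\sim P(e_1,\cdot).\tag{4.5}$$

We estimate (4.5) along the orbits of the rotations,
$$y(\theta)=(\varsigma\cos\theta,\varsigma\sin\theta,y_3,\dots,y_{d+1}),\qquad \varsigma\in[-1,1].$$
An orbit has speed and acceleration at most $1$. Hence $a(\theta):=(b-V(y(\theta)))/\varepsilon$ satisfies $|a'|\le1$ and $|a''|\le2$. We claim that every bounded open interval $Q$ satisfies
$$\int_Q\chi'(a)|a'|\,\mathrm d\theta\le|Q|+\min\{\sqrt\tau,\sqrt{|Q|}\},\tag{4.6}$$
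where $\chi'(u):=\mathbf 1_{(0,\tau)}(u)/(2\sqrt u)$.

Indeed, $a$ is monotone on each component of $Q\cap\{a'\ne0\}$. The contribution of a component is therefore at most $\sqrt\tau$, and also at most the square root of the change of $a$ across it. If $a'$ has no zero in $Q$, this gives the second term in (4.6). Otherwise, every component has an endpoint at which $a'=0$. Across a component of length $l$, the function $a$ then changes by at most $l^2$, so the contributions sum to at most $|Q|$.

The law of $Y$ has density proportional to $(1-y_1^2)^{-(d-1)/2}$ relative to the surface measure. Write $Y=y(\theta)$ with $|\theta|<\pi/2$. Given $(\varsigma,Y_3,\dots,Y_{d+1})$, the density of $\theta$ is proportional to $(1-\varsigma^2\cos^2\theta)^{-(d-1)/2}$. This is even and nonincreasing in $|\theta|$, so it is a mixture of uniform densities on intervals $(-A,A)$. In this representation, $2A\ge|\theta|\ge|Y_2|$.

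Now use
$$|F(y(\theta+\alpha))-F(y(\theta))|\le\int_0^\alpha\big(\chi'(a)|a'|\big)(\theta+u)\,\mathrm du,$$
average over $\theta\in(-A,A)$, and apply (4.6) for each $u$. This gives
$$\mathbb E|F(RY)-F(Y)|\le\alpha\Big(1+\mathbb E\min\Big\{\frac{\sqrt\tau}{|Y_2|},\frac1{\sqrt{|Y_2|}}\Big\}\Big).$$

Let $p:=1/(2\Lambda)<1/2$. Taking a weighted geometric mean bounds the minimum by $\tau^{1/2-p}|Y_2|^{p-1}$. The variable $Y_2$ is the product of $\xi$ and the sine of an independent uniform angle. From (3.2) and $\lambda(|\sin|<u)\le u$ we get $\mathbb E|Y_2|^{p-1}\le\sqrt d/p^2$. Finally,
$$\tau^{1/2-p}\sqrt d/p^2=4\tau^{-p}\le C.$$
Thus (4.5) is at most $C\varepsilon h$. ∎

For the lower bounds, we make the two-peak mechanism of Section 2 precise.

**Lemma 4.8.** *Let $\kappa>0$ and $V(x)=\kappa x_2-G(\|(x_3,\dots,x_{d+1})\|)$, where $G$ is smooth, convex and increasing on $[0,\infty)$ with $G(0)=0$. Put*
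$$q(v):=G\big(\sqrt{1-\xi^2}\,|v|\big)-\kappa\xi v,\qquad v\in\mathbb R.$$
*If $t>0$ and the equation $q(v)=t$ has two solutions $v_1<0<v_2$, set $w:=v_2-v_1$ and*
$$k(\xi,t):=\frac{1-w^2}{w}\Big(\frac1{|q'(v_1)|}+\frac1{|q'(v_2)|}\Big).$$
*Otherwise set $k(\xi,t):=0$. Then*
$$\mathsf{Dob}(H_V)\ge\kappa\,\mathbb E\int_0^\infty e^{-t}\max\{k(\xi,t),0\}\,\mathrm dt-\frac1{\sqrt d}.$$

*Proof.* Let $\alpha\in[0,\pi/2]$. A uniform great circle through $y_\alpha$ is given by $R_\alpha\circ g_{e_1,z}$, where $z$ is uniform and $\xi=z_2$. Its first two coordinates are
$$\cos\alpha\cos\omega-\xi\sin\alpha\sin\omega\qquad\text{and}\qquad\sin\alpha\cos\omega+\xi\cos\alpha\sin\omega .$$
Parametrize each of the two half circles $\{\pm\cos\omega>0\}$ by $v=\sin\omega$. For $T=t$, the corresponding parts of the slice $I$ are
$$Q_\pm=\Big\{v\in(-1,1)\ \Big|\ G\big(\sqrt{1-\xi^2}|v|\big)-\kappa\xi v\cos\alpha+\kappa\sin\alpha\,\big(1\mp\sqrt{1-v^2}\big)<t\Big\}.$$
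Clearly $Q_-\subset Q_+$. With $|\cdot|$ denoting Lebesgue measure, it follows that
$$\mathbb E_\alpha(\cos\Omega\mid\xi,T=t)=\frac{|Q_+|-|Q_-|}{|I|}\ge0,\tag{4.7}$$
with equality for $\alpha=0$.

Suppose that $k(\xi,t)>0$. Then $|v_1|,|v_2|<w<1$, and both roots are simple because $q$ is convex with $q(0)=0<t$. By the implicit function theorem, as $\alpha\downarrow0$,
$$\frac{|Q_+|-|Q_-|}\alpha\to2\kappa\sum_{i=1}^2\frac{\sqrt{1-v_i^2}}{|q'(v_i)|},\qquad|I|\to2\int_{v_1}^{v_2}\frac{\mathrm dv}{\sqrt{1-v^2}}\le\frac{2w}{\sqrt{1-w^2}} .$$
Hence (4.7), divided by $\alpha$, has a limit of at least $\kappa k(\xi,t)$.

Take the test function $f(y)=y_1$. Then $H_Vf(e_1)=0$ and
$$H_Vf(y_\alpha)\ge\cos\alpha\;\mathbb E_\alpha\cos\Omega-\alpha\,\mathbb E|\xi|.$$
Divide by $\|y_\alpha-e_1\|\sim\alpha$ and let $\alpha\downarrow0$. Fatou's lemma applies because (4.7) is nonnegative, and $\mathbb E|\xi|\le d^{-1/2}$ by (3.2). ∎

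These lemmas allow us to prove the three theorems.

*Proof of Theorem 4.1.* (i) Up to an additive constant, $V$ is the function of Lemma 4.8 with $G(u)=\beta u^2$. Put
$$\beta_\xi:=\beta(1-\xi^2),\qquad D:=\kappa^2\xi^2+4\beta_\xi t.$$
Then $|q'(v_i)|=\sqrt D$ and $w=\sqrt D/\beta_\xi$, so
$$k(\xi,t)=2\Big(\frac{\beta_\xi}D-\frac1{\beta_\xi}\Big).$$
Restrict the integral to $t<\beta_\xi/4$, and use $1-t\le e^{-t}\le1$, $t\beta_\xi/D\le1/4$ and $\beta_\xi\le1$. This yields
$$\int_0^\infty e^{-t}\max\{k,0\}\,\mathrm dt\ge2\int_0^{\beta_\xi/4}\Big(\frac{\beta_\xi}D-\frac14-\frac1{\beta_\xi}\Big)\mathrm dt\ge\frac12\Big(\log\frac{\beta_\xi^2}{\kappa^2\xi^2}-\frac54\Big).$$
By (3.2) and Jensen's inequality, the expectation of the logarithm is at least $\log(\beta^2d/(16\kappa^2))$. Since $16e^{5/4}<60$, the claim follows.

(ii) The function in (i) satisfies $\|V\|_*\le\kappa+2\beta$. The choice $\beta=\varepsilon/(4\Lambda)$ and $\kappa=\varepsilon-2\beta$ gives the lower bound. For the upper bound, a function with $[f]_1\le1$ takes values in $[-1,1]$ after a constant is subtracted. So (4.1) and Lemma 4.7(b) apply.

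(iii) The bound on $\operatorname{Lip}(V)$ is clear. Apply Lemma 4.8 with $\kappa=\varepsilon/2$ and $G(u)=\kappa u$. On the event $|\xi|<1/2$, which has positive probability, $q$ is linear and positive on each open half-line. Thus $|q'(v_i)|=t/|v_i|$ and $w\le Ct/\kappa$. It follows that $k(\xi,t)=(1-w^2)/t$, whose integral diverges at $0$. ∎

*Proof of Theorem 4.3.* We first bound the expected length of the path traced by the candidates. If $B_k=(-a,b)$, the next candidate removes an expected length of $(a^2+b^2)/(2(a+b))\ge|B_k|/4$. Since $\Theta_k$ is an endpoint of $B_k$,
$$\sum_{k\ge1}\mathbb E|\Theta_{k+1}-\Theta_k|=\frac12\sum_{k\ge1}\mathbb E|B_k|\le\pi\sum_{k\ge0}(3/4)^k=4\pi .$$
In particular $\Theta_k\to0$ almost surely, so the index $N$ of the accepted candidate is finite.

For a $1$-Lipschitz function $f$ on $\mathbb T$, we have
$$f(\Theta_N)=f(\Theta_1)+\sum_{k\ge1}\mathbf 1_{\{N>k\}}\big(f(\Theta_{k+1})-f(\Theta_k)\big).$$
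The sequence of candidates does not depend on the profile. Given this sequence, the event $N>k$ means that
$$T\le\min_{j\le k}\big(\phi(0)-\phi(\Theta_j)\big).$$
Its conditional probability changes by at most $2\delta$ if $\phi$ changes by at most $\delta$ in the supremum norm. Hence $\mathbb Ef(\Theta_N)$ changes by at most $8\pi\delta$. Using this in (4.1) with $\gamma=1$ and $\delta=Lh$ gives
$$\mathsf{Dob}(S_V)\le\rho_d+(2+8\pi)L\le\rho_d+28L.$$

For the lower bound, let $0<u<\min\{1,\eta/L\}$ and $V(x):=L\max\{u-\|x-e_1\|,0\}$. Let $f(y):=y_1$, so that $Pf=0$, and let $K\in\{H,S\}$. If $\|x-e_1\|=u$, then $x$ minimizes $V$, and $K_Vf(x)=Pf(x)=0$. From $e_1$, the sampler performs a step of $P$ if $T>Lu$, and it stays within distance $u$ of $e_1$ otherwise. Therefore
$$\mathsf{Dob}(K_V)\ge\frac{(1-e^{-Lu})(1-u)}u,$$
which tends to $L$ as $u\downarrow0$. ∎

*Proof of Theorem 4.4.* (i) If $[f]_\gamma\le1$, we may assume that $|f|\le2^{\gamma-1}$. By Lemma 4.7(a), the last term in (4.1) is at most
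$$\varepsilon h^\gamma(h/2)^{1-\gamma}\big(\log(2/h)+9\big)\le\varepsilon h^\gamma\Big(\frac1{1-\gamma}+9\Big).$$
This proves the bound on $\mathsf{Dob}_\gamma(H_V)$.

Now take $\gamma=1-\sqrt\varepsilon$. Since $\rho_d^\gamma\le\gamma\rho_d+1-\gamma$, we obtain $\mathsf{Dob}_\gamma(H_V)\le r$. If $[f]_1\le1$, then $[f]_\gamma\le2^{1-\gamma}$, and hence
$$\operatorname{osc}(H_V^nf)\le2^\gamma[H_V^nf]_\gamma\le2r^n,\qquad n\ge0.\tag{4.8}$$
Invariance of $\nu_V$ and duality give the second claim.

(ii) Let $[f]_1\le1$. Apply (4.1) and Lemma 4.7(b) to $H_V^{n-1}f$, whose oscillation is bounded by (4.8). As $\rho_d+2\varepsilon\le r$, this gives
$$\mathsf{Dob}(H_V^n)\le r\,\mathsf{Dob}(H_V^{n-1})+C\varepsilon r^{n-1}\log d.$$
The claim follows by induction.

(iii) Write $\Pi x:=(x_1,x_2)$. Then $V=\varepsilon W\circ\Pi$, where $W(p):=\|p\|^4-\|p\|^2+p_1p_2$ is $3$-Lipschitz on the unit disc. Along a great circle, both $\|\Pi x\|^2$ and $x_1x_2$ have the form $a+b\cos(2\omega-\omega_0)$ with $|b|\le1/2$. Differentiating twice gives $\|V\|_*\le6\varepsilon$.

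We compare the sampler with a one-dimensional process. For $a\in[0,1]$ and $s\in[0,1/2]$, define the profile
$$\phi_{a,s}(\omega):=\varepsilon\big(a^2\cos^4\omega-a\cos^2\omega+sa\cos^2\omega\big).$$
Let $\Psi_1\sim\mu_{\phi_{1,s}}$. For $k\ge1$, put $A_k:=\prod_{j\le k}\cos^2\Psi_j$ and, given the past, draw $\Psi_{k+1}\sim\mu_{\phi_{A_k,0}}$. Only the first transition depends on $s$. Set $M(s):=\mathbb EA_n$.

*Step 1: the one-dimensional process is sensitive to $s$.* We show that
$$M(s)-M(0)\ge c\,\varepsilon\,3^{-n}s\log(1/s)-s,\qquad 0<s\le1/2.\tag{4.9}$$
Let $\Phi(a):=\mathbb E(A_n\mid A_1=a)$ and $\vartheta:=3^{1-n}$. As $\operatorname{osc}(\phi_{a,0})\le1/4$, we have $\mu_{\phi_{a,0}}\ge e^{-1/4}\lambda\ge\frac23\lambda$. Hence
$$\vartheta a\le\Phi(a)\le a.$$

Write $u=\cos^2\omega$. For $T=\varepsilon t$, the slice of $\phi_{1,s}$ is
$$I^s_t=\{(1-u)(u+s)<t\}\subset I_t^0 .$$
Let $m_s(t)$ be the mean of $\Phi(u)$ over $I_t^s$, so that $M(s)=\int_0^\infty\varepsilon e^{-\varepsilon t}m_s(t)\,\mathrm dt$. The shift by $\pi/2$ exchanges $u$ and $1-u$, and it maps $I_t^s\cap\{u<1/2\}$ into $I_t^s$. The mean of $u$ over $I_t^s$ is therefore at least $1/2$, and $m_s(t)\ge\vartheta/2$. Thus
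$$m_s(t)-m_0(t)=\frac1{\lambda(I^0_t)}\int_{I_t^0\setminus I_t^s}\big(m_s(t)-\Phi(u)\big)\mathrm d\lambda\ge\frac1{\lambda(I^0_t)}\int_{I_t^0\setminus I_t^s}\Big(\frac\vartheta2-u\Big)\mathrm d\lambda .$$

An angle lies in $I_t^0\setminus I_t^s$ exactly when $u(1-u)<t\le(1-u)(u+s)$. This interval has length $s(1-u)$ and is contained in $(0,1]$. For $t\le1$ we have $\sqrt t\le\lambda(I_t^0)\le2\sqrt t$. Applying Fubini's theorem to the terms $\vartheta/2$ and $u$ separately gives
$$M(s)-M(0)\ge\frac{\vartheta\varepsilon s}{4e}\int\frac{\sin^2\omega}{\sqrt{\cos^2\omega+s}}\,\lambda(\mathrm d\omega)-\varepsilon s\int\sqrt{u(1-u)}\,\mathrm d\lambda .$$
The first integral is at least $c\log(1/s)$, which proves (4.9).

*Step 2: comparison with the sampler.* Let $\alpha\in\{0,d^{-1/4}\}$ and $s:=\sin\alpha\cos\alpha$. Run ideal GSSS from $X_0=y_\alpha$, with directions $Z_k$ and angles $\Omega_k$. At step $k$, given the past and $Z_k$, couple $\Omega_k$ and $\Psi_k$ maximally. Put $\Sigma_k:=\sum_{j\le k}\|\Pi Z_j\|$. Since $\mathbb E\|\Pi Z_j\|^2\le2/d$, we have $\mathbb E\Sigma_k^2\le2k^2/d$.

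If the first $k$ angles agree, then by induction
$$\Big\|\Pi X_k-\Big(\prod_{j\le k}\cos\Psi_j\Big)\Pi y_\alpha\Big\|\le\Sigma_k.\tag{4.10}$$
In that case the sampler's next profile is within $3\Sigma_{k+1}$ of $\phi_{A_k,s}$ in the supremum norm, where $A_0:=1$. It is also within $3\Sigma_{k+1}+s$ of $\phi_{A_k,0}$.

We bound the probability of a first disagreement by (4.3). The profile $\phi_{1,s}$ is $3$-Lipschitz, so $\ell_{\phi_{1,s}}(\delta)\ge\delta/(3\pi)$ for $\delta\le3$. The probability at the first step is therefore at most $C\,\mathbb E\sqrt{\Sigma_1}\le Cd^{-1/4}$.

For $k\ge1$, we have $\phi_{A_k,0}(\omega)\ge\phi_{A_k,0}(0)$ whenever $\cos^2\omega\le1-A_k$. Since $1-A_k\ge\sin^2\Psi_1$, it follows that
$$\ell_{\phi_{A_k,0}}(\delta)\ge\tfrac2\pi|\sin\Psi_1|\qquad\text{for all }\delta>0 .$$
Moreover, $I_t^s\supset\{2\sin^2\omega<t\}$. For $t\in(0,1]$, this gives
$$\mathbb P(|\sin\Psi_1|<t)\le\mathbb P(T<\varepsilon t)+\frac t{\lambda(I_t^s)}\le C\sqrt t,$$
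and so $\mathbb E\log^2|\sin\Psi_1|\le C$. By (4.3) and the Cauchy–Schwarz inequality, the probability of a first disagreement at step $k+1\le n$ is at most $C(nd^{-1/2}+s)$.

Let $f(x):=\|\Pi x\|^2$, which is $2$-Lipschitz with values in $[0,1]$. Summing the probabilities of disagreement and using (4.10), we obtain
$$|H_V^nf(y_\alpha)-M(s)|\le Cn^2d^{-1/4}$$
for both values of $\alpha$. For $\alpha=d^{-1/4}$ we have $\alpha/2\le s\le\alpha$ and $\|y_\alpha-e_1\|\le\alpha$. Together with (4.9), this gives
$$\mathsf{Dob}(H_V^n)\ge\frac{H_V^nf(y_\alpha)-H_V^nf(e_1)}{2\alpha}\ge c\,\varepsilon\,3^{-n}\log d-Cn^2 .\qquad∎$$

## 5 Discussion

We close with two comments. The first concerns the heuristic of [13]. Its premise, that flat targets preserve the contraction, fails for both variants. For the ideal variant, it fails even for a fixed, arbitrarily small quadratic log-density once the dimension is large. Its conclusion, that the convergence rate stays close to the bound for the uniform target, does hold for both variants when the Lipschitz constant is small, by Theorems 4.3 and 4.4(i). For small $\varepsilon$, the polynomial examples are therefore not slowly mixing chains, and they lose contraction only in dimensions exponential in $1/\varepsilon$. What they rule out is a dimension-independent analysis of ideal GSSS through contraction of a fixed power of its kernel in the Euclidean distance. For such an analysis, the distances $\|x-y\|^\gamma$ with $\gamma<1$ can be used instead.

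The second comment concerns the two variants. Shrinkage is usually regarded as a computational substitute for exact sampling from the slice. For Wasserstein stability it is the better behaved of the two. Its candidates converge geometrically to the current state, so a distant peak has little influence on thin slices, whereas the ideal variant weighs the peaks against each other at every depth. This does not imply that the shrinkage variant mixes faster.

Corollary 4.2 leaves open the exact constant in the critical perturbation size $1/\log d$, which it places between $2-4/\pi$ and $2$. We have also not addressed the convergence rate for flat targets whose Lipschitz constant is large.
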